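# Short proofs for inexact contiguity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way to keep a district contiguous is to fix a rooted directed acyclic graph and let a non-root vertex be selected only if one of its in-neighbors is. Jolly and Buchanan (2026) showed that, when every vertex is reachable from the root, the linear relaxation of these constraints is integral exactly when the graph is an out-tree. Their proof constructs a fractional extreme point from two paths and, for the converse, uses total unimodularity. We give a proof of a few lines that uses only the definitions. One valid inequality settles the first direction, and thresholding settles the second. We also give short proofs of their other three theorems, on the number of solutions (under Euclidean edge weights), on linear optimization, and on partitioning into 3-vertex districts. The two hardness proofs take as given the NP-completeness of planar vertex cover and of planar 3-dimensional matching.

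**Keywords:** integer programming; contiguity; integral polytope; out-tree; districting

## 1 Introduction

Exact models of contiguity can be expensive, so districting models often settle for constraints that admit only some of the contiguous districts. The tree-based constraints of Zoltners and Sinha [12], the distance-based constraints of Mehrotra et al. [9], and the DAG-based constraints of Shahmizad and Buchanan [10] are of this kind.

All three have the same form. Take a directed acyclic graph $H=(V,A)$ with root $r$, let $N^-(i)$ be the set of in-neighbors of $i$, and let the binary variable $x_i$ indicate whether $i$ is in the district. The constraints are

$$x_i \le \sum_{j\in N^-(i)} x_j \qquad \forall i\in V\setminus\{r\}. \tag{1}$$

Jolly and Buchanan [6] prove four theorems about them. We regard their Theorem 2 as the main one, since it exactly characterizes the strength of the formulation and underlies their polynomial-time result. It says that, if every vertex is reachable from $r$, then the relaxation of (1) is integral if and only if $H$ is an out-tree.

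**Our contributions.** We give a simpler proof of this theorem, in full generality. The idea is to look for a violated valid inequality instead of a fractional extreme point. No vertex can be selected without the root. However, a vertex with two in-neighbors can take the value $1$ in the relaxation while every other vertex, including the root, takes the value $1/2$. Conversely, for an out-tree, each point of the relaxation is the average of its level sets, and these are feasible.

We also reprove the other three theorems of [6], keeping their numbering.

- For Theorem 1, a single weighted graph with one movable vertex replaces three constructions.
- For Theorem 3, we keep the reduction graph of [6], but use objective coefficients in $\{-1,0,1\}$. The gain here is modest.
- For Theorem 4, we use a smaller reduction in which the roots are simply the triples of the matching instance.

No proof below relies on a lemma or theorem of [6].

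**Outline.** Section 2 reviews the earlier arguments and the ideas that we borrow. Section 3 contains the proofs, with the main one in Section 3.3. Section 4 concludes.

## 2 Background and Literature Review

### 2.1 Integrality

The only earlier proof of the characterization that we know is that of Jolly and Buchanan [6]. For necessity, they choose two paths from $r$ to a vertex $t$ and shorten them until they merge only at $t$. They assign $1$ to $t$, $1/2$ to the other path vertices, and $0$ elsewhere, and then argue that this point is the unique solution of $n$ tight constraints. For sufficiency, they invoke total unimodularity and the Hoffman–Kruskal theorem [4].

We keep their values $1$ and $1/2$, but discard the paths and the extremality argument. That a nonempty solution contains the root is also noted in their proof of contiguity. Our change is to use this fact as a cutting plane.

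The sufficiency direction is classical. Magnanti and Wolsey [8, Section 4] treat rooted subtrees of a tree, including the dynamic program that we use in Theorem 3. Decomposing a point into level sets is a standard device for order polytopes; see Stanley [11].

### 2.2 Counting and Complexity

Two of the three counting examples in [6] consist of a path and a vertex adjacent to all others. We show that this graph suffices for all three.

The partitioning result in [6] is obtained by choosing roots in a reduction of Dyer and Frieze [1]. Our reduction instead adapts an idea that Lenstra, Shmoys, and Tardos [7] used for scheduling: if an element lies in $d$ triples, then $d-1$ dummy objects occupy all but one of them. We arrange the dummies along a path to preserve planarity.

Like [6], we start from the following two NP-complete problems.

- **Planar vertex cover** [3]. Given a planar graph and an integer $k$, do some $k$ or fewer vertices touch every edge?
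- **Planar 3-dimensional matching (3DM)** [2]. We are given disjoint sets $R,B,Y$ of size $q$ and triples $T\subseteq R\times B\times Y$ such that the incidence graph, which joins each triple to its three elements, is planar. Does some subset of $T$ cover every element exactly once?

## 3 Theoretical Analysis

### 3.1 Basics

For a directed acyclic graph $H=(V,A)$ with $n$ vertices and root $r$, define

$$P(A):=\{x\in[0,1]^n \mid x \text{ satisfies (1)}\}, \qquad X(A):=P(A)\cap\{0,1\}^n.$$

The polytope $P(A)$ is *integral* if $P(A)=\operatorname{conv}(X(A))$. We identify a set $D\subseteq V$ with its characteristic vector $x^D$. Thus $D\in X(A)$ means that every non-root vertex of $D$ has an in-neighbor in $D$.

Now let $G=(V,E)$ be a connected graph with positive edge weights $w$. Distances are *hop-based* if all weights equal one. Following [6], we consider three edge sets.

- $A_{\text{tree}}$ is a shortest path tree, directed away from $r$.
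- $A_{\text{dist}}$ contains each $(j,i)$ with $\{i,j\}\in E$ and $\operatorname{dist}(r,i)=\operatorname{dist}(r,j)+w_{ji}$.
- $A_{\text{dag}}$ orients all of $E$ according to a topological ordering of $(V,A_{\text{dist}})$, such as an ordering by distance from $r$.

Let $X$ be the family of vertex sets that induce connected subgraphs of $G$, including the empty set.

**Lemma 1.** *For each of these edge sets $A$, every nonempty $D\in X(A)$ contains $r$ and is connected.*

*Proof.* From any vertex of $D$, step repeatedly to an in-neighbor in $D$. By acyclicity this walk stops, and it can stop only at $r$. □

Since $A_{\text{tree}}\subseteq A_{\text{dist}}\subseteq A_{\text{dag}}$, it follows that

$$X(A_{\text{tree}})\subseteq X(A_{\text{dist}})\subseteq X(A_{\text{dag}})\subseteq X. \tag{2}$$

### 3.2 Number of Solutions

Each inclusion in (2) can hide an exponential gap. As in [6], an instance includes its edge weights and the choices of tree and ordering.

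**Theorem 1.** *For each of the three inclusions in (2) and each $n\ge4$, there is an $n$-vertex planar instance with Euclidean edge weights in which the smaller family has $2n-1$ members and the larger has at least $2^{n-2}$.*

*Proof.* Let $G$ be the path $r=v_0,v_1,\dots,v_{n-2}$ together with a hub $h$ adjacent to every $v_j$. This graph is planar. To define the weights, place $v_j$ at the point $j$ of the real line and $h$ at a point $s\in\{\frac12,-\frac12,n\}$. Then $\operatorname{dist}(r,v_j)=j$ and $\operatorname{dist}(r,h)=|s|$. Let $A_{\text{tree}}$ be the directed path together with $(r,h)$, and order the vertices by distance.

The nonempty members of $X(A_{\text{tree}})$ are the nonempty initial segments of the path, with or without $h$. Hence $|X(A_{\text{tree}})|=2n-1$. On the other hand, all $2^{n-2}$ supersets of $\{r,h\}$ are connected. They belong to $X(A)$ whenever $A$ contains $(r,h)$ and all *spokes* $(h,v_j)$ with $j\ge1$. The three positions of the hub give the three gaps.

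1. If $s=\frac12$, then every spoke lies on a shortest path from $r$. So $|X(A_{\text{dist}})|\ge 2^{n-2}$.
2. If $s=-\frac12$, then shortest paths from $r$ are unique, so $A_{\text{dist}}=A_{\text{tree}}$. But $h$ is second in the ordering, so $A_{\text{dag}}$ contains every spoke and $|X(A_{\text{dag}})|\ge2^{n-2}$.
3. If $s=n$, then $h$ is last in the ordering, so $A_{\text{dag}}$ adds to $A_{\text{tree}}$ only edges into $h$. Every nonempty solution already contains the in-neighbor $r$ of $h$, so $X(A_{\text{dag}})=X(A_{\text{tree}})$. Meanwhile, $|X|\ge2^{n-2}$. □

### 3.3 Integrality

We now prove the main theorem. Recall that a directed acyclic graph whose vertices are all reachable from $r$ is an *out-tree* when every $i\ne r$ has exactly one in-neighbor, denoted $\operatorname{pred}(i)$.

**Theorem 2.** *Suppose that $H=(V,A)$ is acyclic and that all of its vertices are reachable from $r$. Then $P(A)$ is integral if and only if $H$ is an out-tree.*

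*Proof.* ($\Longrightarrow$) If $H$ is not an out-tree, then some vertex $t\neq r$ has at least two in-neighbors. Set

$$x^*_t=1 \qquad\text{and}\qquad x^*_i=\tfrac12 \quad \forall i\ne t.$$

Then $x^*\in P(A)$, since $t$ has two in-neighbors and every other non-root vertex has at least one. In any nonempty $D\in X(A)$, the topologically first vertex has no in-neighbor in $D$, so it is $r$. Thus $x_t\le x_r$ is valid for $\operatorname{conv}(X(A))$, and $x^*$ violates it.

($\Longleftarrow$) If $H$ is an out-tree, then (1) reads $x_i\le x_{\operatorname{pred}(i)}$. So, for $x\in P(A)$, each level set $D_\theta:=\{i\mid x_i\ge\theta\}$ belongs to $X(A)$. For $\theta$ uniform on $(0,1]$, vertex $i$ lies in $D_\theta$ with probability $x_i$. Hence $x=\mathbb{E}[x^{D_\theta}]\in\operatorname{conv}(X(A))$. □

**Remark.** The point $x^*$ need not be extreme, and this is what saves the work. Consider the edges $(r,a),(r,b),(a,t),(b,t),(r,t)$. In the coordinates $(r,a,b,t)$,

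$$x^*=\left(\tfrac12,\tfrac12,\tfrac12,1\right)=\tfrac12\left(\tfrac13,\tfrac13,\tfrac13,1\right)+\tfrac12\left(\tfrac23,\tfrac23,\tfrac23,1\right),$$

and both points on the right lie in $P(A)$. The construction in [6] produces this same $x^*$ from the paths $r,a,t$ and $r,b,t$. So that argument needs an additional step, which chooses the paths so that other edges between their vertices cause no slack. The proof above involves no such choice.

### 3.4 Complexity

We first consider a single district and a linear objective.

**Theorem 3.** *The problem $\max\{c^Tx\mid x\in X(A)\}$ can be solved in polynomial time for $A=A_{\text{tree}}$. It is NP-hard for $A=A_{\text{dist}}$ and for $A=A_{\text{dag}}$, even when $G-r$ is planar, distances are hop-based, and $c\in\{-1,0,1\}^n$.*

*Proof.* For the tree, let $g(i)$ be the largest weight of a subtree whose top vertex is $i$. Each branch below $i$ can be used or omitted independently, so

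$$g(i)=c_i+\sum_{j\,:\,\operatorname{pred}(j)=i}\max\{0,g(j)\}.$$

One pass from the leaves to the root gives the optimal value $\max\{0,g(r)\}$, and backtracking gives a solution.

For hardness, let $G'=(V',E')$ be a planar graph whose smallest vertex cover has size $\tau$. As in [6], form $G$ on $\{r\}\cup V'\cup E'$ by joining each $v\in V'$ to $r$ and to the edges $e\in E'$ that contain it. Then $G-r$ is a subdivision of $G'$ and so is planar. Every edge of $G$ joins consecutive distance levels, so $A_{\text{dist}}=A_{\text{dag}}$ consists of the edges $(r,v)$ and $(v,e)$.

Give weight $0$ to $r$, weight $-1$ to each $v\in V'$, and weight $1$ to each $e\in E'$. A feasible set $D$ has weight

$$|E'|-\bigl(|D\cap V'|+|E'\setminus D|\bigr)\le |E'|-\tau,$$

because $D\cap V'$ together with one endpoint of each edge in $E'\setminus D$ is a vertex cover. Equality holds for $D=\{r\}\cup S\cup E'$, where $S$ is a minimum vertex cover. Thus the optimal value determines $\tau$. □

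For several districts, the input prescribes roots $r_1,\dots,r_k$ and a shortest path tree $A^j_{\text{tree}}$ from each root $r_j$. A *feasible plan* is a partition of $V$ into 3-vertex districts $D_1,\dots,D_k$ with $D_j\in X(A^j_{\text{tree}})$ for every $j$. This is model (12) of [6] with unit populations and $L=U=3$.

**Theorem 4.** *Deciding whether a feasible plan exists is NP-complete, even when $G$ is planar and bipartite and distances are hop-based.*

*Proof.* Membership in NP is clear. Take a planar 3DM instance $(R,B,Y,T)$, where we may assume that every element lies in a triple. Compute a plane embedding of its incidence graph [5]. For each $a\in R$, list its triples $t_1,\dots,t_d$ in their cyclic order around $a$. Delete $a$, insert the path

$$t_1-s_1-t_2-s_2-\cdots-s_{d-1}-t_d$$

through $d-1$ new *spacers* $s_i$, and attach a new leaf $\ell_i$ to each $s_i$. Call the resulting graph $G$, and let the roots be the triples.

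The graph $G$ is planar, since $t_i-s_i-t_{i+1}$ can be drawn alongside the deleted edges $t_i-a-t_{i+1}$. It is bipartite, with the triples and leaves on one side. If it is disconnected, link its components by bridges between roots, which preserves both properties. Use any hop-based shortest path trees.

Suppose that the 3DM instance has a solution. Give each chosen triple $t=(a,b,y)$ the district $\{t,b,y\}$. On each inserted path, exactly one triple $t_m$ is chosen. Give each other triple on that path its adjacent spacer in the direction of $t_m$, along with that spacer's leaf. These districts partition $V$. They satisfy the tree-based constraints, because the predecessor of a neighbor of the root is the root, and the predecessor of a leaf $\ell_i$ is $s_i$.

Conversely, take a feasible plan. By Lemma 1, each district is connected and contains its own root, and hence no other root. So the district of a leaf consists of that leaf, its spacer, and an adjacent triple. For each $a\in R$, these districts use $d-1$ of the $d$ triples containing $a$, leaving exactly one. The districts of the leftover triples must partition the remaining vertices $B\cup Y$. Those vertices are adjacent only to triples, so each leftover triple receives its own two elements. The leftover triples therefore cover $R\cup B\cup Y$ exactly once. □

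This graph has $3|T|$ vertices and two kinds of district. The one in [6] has $3|T|+6q$ vertices and four kinds.

## 4 Conclusion

The integrality theorem for inexact contiguity constraints comes down to two observations. If a vertex $t$ has two in-neighbors, then the relaxation fails to imply the valid inequality $x_t\le x_r$. If no vertex does, then the constraints are comparisons between pairs of variables, and thresholding preserves them.

The first observation also suggests a computational question. The inequalities $x_i\le x_r$ are redundant once the root is fixed in the district, but the same backward walk shows that $x_i\le x_u$ is valid whenever every directed path from $r$ to $i$ passes through $u$. Do these inequalities strengthen the distance-based and DAG-based models noticeably on real districting instances?
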